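# NP-Hard Problems in Hierarchical-Tree Clustering of Planar Point Sets and Tree Metrics

Claude

*Autonomous unpublished manuscript*

**Summary.** Křivánek and Morávek proved that it is *NP*-hard to fit a hierarchical tree to an arbitrary dissimilarity matrix with least total error. We prove that the problem is strongly *NP*-hard already for Euclidean distances in the plane, even when all points lie on one circle. For points in the plane, not necessarily on a circle, the same holds for each fixed height $q\ge3$. With unrestricted height, the problem is also strongly *NP*-hard for tree metrics, in the $L_p$-norm for each fixed rational $p\ge1$. The dimension two cannot be lowered unless $P=NP$: for points on a line, and more generally for Robinson matrices, a tree of unrestricted height with least total error can be found in polynomial time.

## I. Introduction and Statement of the Main Result

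Hierarchical clustering is usually applied to dissimilarities with a geometric origin. Two standard cases are distances between points of a Euclidean space and path lengths in an evolutionary tree. The known hardness results concern inputs of a different kind.

Křivánek and Morávek [13] proved *NP*-hardness using matrices with entries 1 and 2; see also Day [8] for least squares. On such matrices the problem reduces to the search for one partition, now called correlation clustering or cluster editing. That problem is APX-hard [5], and it is hard to approximate within $24/23-\varepsilon$ under randomized reductions [3]. APX-hardness carries over to hierarchical trees [7], for which constant-factor approximations are known [2, 7]. The maximum error can be minimized in polynomial time [10].

These reductions say nothing about the plane, where a set with only two distinct distances has at most five points. The closest geometric results known to us again concern one partition. Cluster editing is polynomial for unit interval graphs [15] and *NP*-hard for unit disk graphs (see the account in [14]). In a hierarchical tree the errors at all scales count at once, and the partitions at different levels constrain one another. To our knowledge, the complexity of the resulting problem has not been determined for the line, the plane or tree metrics. We determine it in all three cases. Our results concern exact optimization and do not change the known approximation ratios.

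Let $\Omega$ be a set of $n\ge3$ objects, and let $D=(d(x,y))$ be a symmetric matrix that is zero on the diagonal and positive elsewhere. A *hierarchical tree* of height $q$ is a sequence $((P_1,l_1),\dots,(P_q,l_q))$ such that

(i) $P_1$ is the partition of $\Omega$ into singletons and $P_q=\{\Omega\}$;

(ii) each partition $P_k$ properly refines $P_{k+1}$;

(iii) the *levels* $0=l_1<\dots<l_q$ are integers.

We identify the tree with its ultrametric $u$, where $u(x,y)$ is the least level at which $x$ and $y$ share a class. Every integer-valued ultrametric arises in this way. For $p\ge1$ put
$$F_p(u)=\sum_{\{x,y\}\subseteq\Omega}|d(x,y)-u(x,y)|^p .$$

Problem $\mathsf{HIC}^{(p)}$:

INSTANCE: A set $\Omega$ and a matrix $D$;

PROBLEM: Find a hierarchical tree minimizing $F_p$. //

We write $\mathsf{HIC}$ for $\mathsf{HIC}^{(1)}$. Problems $\mathsf{HIC}_q$ and $\mathsf{HIC}_{\le q}$ ask for a minimizer of $F_1$ among the trees of height exactly $q$ and at most $q$, respectively. The theorem of [13] states that $\mathsf{HIC}$ and $\mathsf{HIC}_q$, $q\ge3$, are *NP*-hard.

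Points are specified by rational coordinates. *Strong* *NP*-hardness means that all numerators and denominators may be bounded by a polynomial in $n$. Our main result is the following.

**Theorem 1.** *The following problems are strongly NP-hard:*

(a) $\mathsf{HIC}$ *for Euclidean distances between points of the plane, even if all points lie on one circle; and* $\mathsf{HIC}$ *for points of a circle with distance measured along the circle;*

(b) $\mathsf{HIC}_q$ *and* $\mathsf{HIC}_{\le q}$*, for each fixed $q\ge3$, for Euclidean distances between points of the plane;*

(c) $\mathsf{HIC}^{(p)}$*, for each fixed rational $p\ge1$, for distances between the leaves of a rooted tree of depth two with positive integer edge lengths.*

Call $D$ a *Robinson matrix* if $\Omega=\{1,\dots,n\}$ and $d(j,k)\le d(i,l)$ whenever $i\le j<k\le l$. Points on a line, numbered from left to right, give such a matrix.

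**Theorem 2.** *For rational Robinson matrices,* $\mathsf{HIC}$ *can be solved in polynomial time, with $O(n^5)$ arithmetic operations. For each fixed $q$,* $\mathsf{HIC}_{\le q}$ *is also polynomial on these matrices.*

Thus, unless $P=NP$, problem $\mathsf{HIC}$ is polynomial in the Euclidean space $\mathbb R^k$ exactly when $k=1$.

*Remark.* Theorem 1(a), Theorem 1(c) and Theorem 2 remain true, with the same proofs, if real levels are allowed.

## II. Proof of the Main Result

The proof consists of a sequence of lemmas. Lemmas 1 and 2 are common to parts (a) and (c). Lemmas 3–5 then treat the circle, Lemmas 6 and 7 treat tree metrics, and Lemmas 8–10 treat fixed height.

We start from a relative of the minimum entropy orientation problem [4]. Let $\delta(v)$ denote the in-degree of a vertex $v$.

Problem $\mathsf{ORI}$:

INSTANCE: A simple cubic graph $(V,E)$, where $V=\{1,\dots,m\}$;

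PROBLEM: Find an orientation $O$ maximizing $\Psi(O)=\sum_{v\in V}\binom{\delta(v)}2$. //

**Lemma 1.** *Problem* $\mathsf{ORI}$ *is NP-hard.*

*Proof.* Call $v$ *mixed* if $\delta(v)\in\{1,2\}$. Then $\Psi(O)$ equals $|E|$ minus the number of mixed vertices.

Given a bipartition $V=V_0\cup V_1$, direct the cut edges from $V_0$ to $V_1$ and the other edges arbitrarily. Every mixed vertex is the head of an uncut edge in $V_0$ or the tail of an uncut edge in $V_1$. So there are at most as many mixed vertices as uncut edges.

Conversely, given $O$, let $V_1=\{v:\delta(v)\ge2\}$ and $V_0=V\setminus V_1$. An uncut edge in $V_0$ is the only edge entering its head. An uncut edge in $V_1$ is the only edge leaving its tail. So there are at most as many uncut edges as mixed vertices.

Hence $\max\Psi$ is the size of a maximum cut, which is *NP*-hard to compute in simple cubic graphs [17]. □

In our constructions $\Omega=N\cup Y$, where $|N|=\nu$ and $Y$ is a large set of *anchors*. The anchors form a cluster early, and each $x\in N$ joins that cluster at some level $H+h_x$. Two objects of $N$ can be merged at a low level only if they join it at the same level. This leads to functions of the form
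$$G(h)=\sum_{x\in N}f_x(h_x)+\sum_{\{x,x'\}:\ h_x\ne h_{x'}}a_{xx'},\qquad h\in[-\rho,\rho]^N. \tag{1}$$

**Lemma 2.** *Let $\rho$ and $H>3\rho$ be positive integers, let $\varepsilon>0$ and $|Y|\ge2\nu$, and suppose that $G$ attains its minimum at an integer vector. Suppose there are constants $c_x$ and an integer-valued ultrametric $u_0$ on $N$ such that, for all distinct $x,x'\in N$, all $y,y'\in Y$ and all $t\in[-\rho,\rho]$:*

(i) $|d(x,y)-H|\le\rho$, $\ d(y,y')\le H-3\rho$, *and* $d(x,x'),\,u_0(x,x')\le H-\rho$;

(ii) $\big|\sum_{y\in Y}|H+t-d(x,y)|^p-c_x-H^pf_x(t)\big|\le\varepsilon H^p$;

(iii) $|d(x,x')-u_0(x,x')|^p\le\varepsilon H^p$ *and* $|(H+t-d(x,x'))^p-a_{xx'}H^p|\le\varepsilon H^p$.

*Then from any solution $u$ of* $\mathsf{HIC}^{(p)}$ *one can compute in polynomial time a vector $h$ with $G(h)\le\min G+2\nu^2\varepsilon$.*

*Proof.* Let $\bar u=\min(u,H-3\rho)$, restricted to $Y$. Let $C_0$ be the sum of $\sum_xc_x$ and the error of $\bar u$ on the pairs in $Y$.

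Take an integer minimizer $h^*$ of $G$ and build a tree $u'$ as follows. On $Y$ use $\bar u$. On each set of objects with a common value of $h^*_x$ use $u_0$, and merge this set with the cluster containing $Y$ at level $H+h^*_x$. By (i) this defines an ultrametric. By (ii) and (iii),
$$F_p(u')\le C_0+H^p(\min G+\nu^2\varepsilon). \tag{2}$$

We now bound $F_p(u)$ from below. Call a pair in $Y$ *late* if $u(y,y')>H-\rho$, and let $J$ be the number of late pairs. On no pair does $\bar u$ have a larger error than $u$. On a late pair it saves at least $(2\rho)^p$, because $(\alpha+\beta)^p\ge\alpha^p+\beta^p$ for $\alpha,\beta\ge0$.

Choose $y_0\in Y$ lying in at most $2J/|Y|\le J/\nu$ late pairs. Let $h_x$ be the point of $[-\rho,\rho]$ nearest to $u(x,y_0)-H$.

Suppose $\{y,y_0\}$ is not late. Then $u(x,y)$ and $u(x,y_0)$ are either equal or both at most $H-\rho$. By (i), the error of $u$ on $\{x,y\}$ is therefore at least $|H+h_x-d(x,y)|^p$. For each of the remaining anchors this last expression is at most $(2\rho)^p$. Hence the error of $u$ between $N$ and $Y$ is at least
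$$\sum_{x\in N}\sum_{y\in Y}|H+h_x-d(x,y)|^p-J(2\rho)^p .$$

Finally, if $h_x\ne h_{x'}$, then $u(x,x')=\max(u(x,y_0),u(x',y_0))>H-\rho$. By (iii), this pair has error at least $(a_{xx'}-\varepsilon)H^p$.

When we add the three estimates, the terms containing $J$ cancel, and (ii) gives
$$F_p(u)\ge C_0+H^p(G(h)-\nu^2\varepsilon).$$
Since $F_p(u)\le F_p(u')$, the lemma follows from (2). □

We first encode $\mathsf{ORI}$ with all $a_{xx'}=1$. Put $K=|E|$, $R=m+1$ and $I=[-R,R]$. Let $N$ contain one object for each edge and $Kv^2$ objects, called *pins of $v$*, for each vertex $v$. Define functions $g_x$ on $I$ as follows.

- For a pin of $v$, let $g_x(t)=\nu|t-v|$.
- For the object of an edge $e$, let $g_x$ be linear between consecutive integers, with $g_x(j)=Kj^2$ if $j\in e$ and $g_x(j)=K(j^2+1)$ otherwise.

All these functions are convex and have integer slopes. For an orientation $O$, let $h^O$ place each pin at its vertex and each edge object at the head of its edge.

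**Lemma 3.** *Let $\rho\ge R$ and $a_{xx'}=1$. Suppose each $f_x$ is convex and differs from $g_x$ by a constant on $I$. Then $G(h^O)=\mathrm{const}-\Psi(O)$. Moreover, from any $h$ one can compute an orientation $O$ with $G(h^O)\le G(h)$.*

*Proof.* Up to a constant, $G(h^O)$ equals
$$\sum_vKv^2\delta(v)-\sum_v\binom{Kv^2+\delta(v)}2=\mathrm{const}-\Psi(O).$$

We modify a given $h$ in four steps, none of which increases $G$.

1. Project all coordinates onto $I$. Each $f_x$ is decreasing at the left end of $I$ and increasing at the right end, and equal coordinates remain equal.
2. Move each maximal set of equal non-integer coordinates to the better of the two neighbouring integers. The first sum in (1) is affine along this move, and equal coordinates remain equal.
3. Move each misplaced pin to its vertex. This gains at least $\nu$ in the first sum and loses less than $\nu$ in the second.
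4. Move each edge object that is not at an end of its edge to one of the ends. The quantity $g_x(j)$ minus the number of pins at $j$ is $0$ at the two ends and at least $K$ at every other integer. The move separates the object from fewer than $K$ other edge objects.

The resulting vector has the form $h^O$. □

The next lemma is where the circle is used. Anchors can be placed on both sides of $N$, so that a displacement within $N$ shortens some distances and lengthens others. This lets one set of anchors give each object its own prescribed convex function. Write $N=\{x_1,\dots,x_\nu\}$, $t_i=2Ri$ and $\rho=(2\nu+1)R$.

**Lemma 4.** *One can construct in polynomial time multisets of integers $\mathcal A\subseteq[R,\rho]$ and $\mathcal B\subseteq[-\rho,-R]$, of the same polynomial size, such that for each $i$ the convex function*
$$f_{x_i}(t)=\tfrac12\sum_{\alpha\in\mathcal A}|t+t_i-\alpha|+\tfrac12\sum_{\beta\in\mathcal B}|t-t_i-\beta|$$
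*differs from $g_{x_i}$ by a constant on $I$.*

*Proof.* Let the integer $S$ bound the absolute values of all slopes of the $g_x$, and put $C=(2\nu+1)S$. Define two step functions:

- $\xi(s)=g'_{x_i}(s-t_i)+2Si$ on $(t_i-R,\,t_i+R)$;
- $\zeta(s)=-2Si$ on $(-t_i-R,\,-t_i+R)$.

Let each of them equal $-C$ to the left of all its intervals and $C$ to the right. Both functions are nondecreasing and integer-valued, and they jump only at integers.

Let $\mathcal A$ contain each jump point of $\xi$ with multiplicity equal to the size of the jump. Define $\mathcal B$ from $\zeta$ in the same way. Then $|\mathcal A|=|\mathcal B|=2C$. The derivatives of $\frac12\sum_\alpha|s-\alpha|$ and $\frac12\sum_\beta|s-\beta|$ are $\xi$ and $\zeta$. Thus, almost everywhere on $I$,
$$f'_{x_i}(t)=\xi(t+t_i)+\zeta(t-t_i)=g'_{x_i}(t).\qquad\square$$

**Lemma 5.** *Problem* $\mathsf{ORI}$ *reduces to* $\mathsf{HIC}$ *for points on a circle, with either Euclidean or arc distance and with polynomially bounded numbers.*

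*Proof.* Put $\varepsilon=1/(4\nu^2)$. Let $H$ be an even integer, equal to a sufficiently large polynomial in $m$. Take $H/2$ anchors for each member of $\mathcal A$ and each member of $\mathcal B$, so that $|Y|=2CH$.

We shall place the points so that $d(x,x')=O(\rho)$ on $N$, $d(y,y')\le\frac{10}{13}H+O(\rho)$ on $Y$, and
$$d(x_i,y)=\begin{cases}H+\alpha-t_i+O(\rho^2/H)&\text{for an anchor of }\alpha\in\mathcal A,\\ H+\beta+t_i+O(\rho^2/H)&\text{for an anchor of }\beta\in\mathcal B.\end{cases} \tag{3}$$
The implied constants are absolute.

For arc distance, use a circle of circumference $5H/2$ and the positions $t_i$, $\,H+\alpha$ and $-H-\beta$.

For Euclidean distance, use a circle of radius $r=13H/24$. Put $\gamma=\arcsin(12/13)$ and $\lambda=24/(5H)$, and place the points at the angles $\lambda t_i$, $\,2\gamma+\lambda\alpha$ and $-2\gamma-\lambda\beta$. The chord subtending the angle $2\gamma+\lambda s$ has length
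$$2r\sin(\gamma+\lambda s/2)=H+s+O(s^2/H),$$
which gives (3). The bound on $Y$ follows from $2r\sin2\gamma=\frac{10}{13}H$.

In both cases we then move each point along the circle by at most $1/H$, so that all points become distinct and rational. In the Euclidean case we use points $r\big(\frac{1-z^2}{1+z^2},\frac{2z}{1+z^2}\big)$ with $z$ a multiple of $H^{-4}$. The estimates are preserved.

We apply Lemma 2 with $p=1$, with the functions $f_{x_i}$ of Lemma 4, and with $u_0=1$ on all pairs. Since $|\alpha-t_i|$ and $|\beta+t_i|$ are at most $\rho-2R$, conditions (i) and (iii) hold for large $H$. By (3),
$$\sum_{y\in Y}|H+t-d(x_i,y)|=Hf_{x_i}(t)+O(C\rho^2),$$
so (ii) holds as well. By Lemma 3, $G$ has an integer minimizer. An optimal tree therefore yields $h$ with $G(h)<\min G+1$, and Lemma 3 converts $h$ into an optimal orientation. □

In a tree metric our anchors all lie on one side of $N$, so the $f_x$ will be translates of a single function. In exchange, the numbers $a_{xx'}$ may vary. We now fix a rational $p\ge1$ and define $N$, $t_x$, $f_x$, $\rho$ and $h^O$ anew.

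Choose positive integers $b_1,\dots,b_m=O(m^3)$ such that the $m^2$ numbers $3b_v+b_w$ are distinct. This can be done greedily. Each new number must violate $O(m^3)$ linear equations. If its coefficient in one of them vanishes, that equation asserts the equality of two earlier numbers and is already false.

Put $\tau=8\max b_v$. For an integer $\Lambda>\tau$ let
$$\varphi(t)=\frac1{p\Lambda^{p-1}}\sum_{k=-\Lambda}^{\Lambda}\big(|t-k|^p-|k|^p\big).$$
This function is even and convex, and $\varphi(0)=0$. For integers $0\le s\le\tau$, its second difference $\varphi(s+1)-2\varphi(s)+\varphi(s-1)$ equals
$$\frac{(\Lambda+s+1)^p-(\Lambda+s)^p+(\Lambda-s+1)^p-(\Lambda-s)^p}{p\Lambda^{p-1}} .$$
Take $\Lambda$ to be a large enough multiple of $\tau$, with a factor depending only on $p$. By the mean value theorem, all these second differences then lie in $[1.98,\,2.02]$. Consequently
$$0.99s^2\le\varphi(s)\le1.01s^2\qquad(s=0,1,\dots,\tau). \tag{4}$$

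For each edge $e=vw$, let $N$ contain a *triple* of objects $x$ with positions $t_x=8b_v,\ 4(b_v+b_w),\ 8b_w$. Put
$$s_e=2|b_v-b_w|,\qquad A_e=\tfrac52s_e^2,\qquad Z=2\max_eA_e,\qquad \kappa=\frac1{2\nu^2},\qquad\rho=\Lambda+\tau .$$
In (1) take $f_x(t)=\varphi(t-t_x)/Z$. Take $a_{xx'}=A_e/Z$ within the triple of $e$, and $a_{xx'}=\kappa/Z$ between different triples.

If an orientation $O$ directs $e=vw$ towards $v$, let $h^O$ assign the value $8b_v$ to the object with position $8b_v$. Let it assign the value $2(3b_w+b_v)$ to the other two objects; this is the midpoint of their positions.

**Lemma 6.** *The minimum of $G$ is attained at some $h^O$. From any $h$ with $G(h)<\min G+\kappa/Z$ one can compute an optimal orientation.*

*Proof.* Let $T_e(h)$ be the part of $ZG(h)$ that involves only the triple of $e$. Write $s=s_e\ge2$; consecutive positions in the triple differ by $2s$. There are three cases.

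- All three coordinates differ. Then $T_e\ge3A_e=7.5s^2$.
- The two outer coordinates are equal. Then $T_e\ge2\varphi(2s)\ge7.92s^2$ by convexity and (4).
- The middle coordinate equals exactly one outer coordinate. Then
$$T_e=2A_e+\varphi(s+\eta)+\varphi(s-\eta)+\varphi(\eta'),$$
where $\eta$ and $\eta'$ are the deviations from the values prescribed by the corresponding orientation of $e$.

Hence $\min T_e=2A_e+2\varphi(s)\le7.02s^2$, and both orientations of $e$ attain it. If $T_e(h)<\min T_e+\frac12$, then the third case holds. Convexity and the bound on second differences then force $|\eta|,|\eta'|<1$.

By the choice of the $b_v$, objects of different triples have equal values in $h^O$ exactly when both have the value $8b_v$ for a common head $v$. Thus
$$ZG(h^O)=\mathrm{const}-\kappa\Psi(O). \tag{5}$$

Now suppose $ZG(h)<\min_OZG(h^O)+\kappa$. The pairs from different triples contribute between $0$ and $\kappa\binom\nu2$ to $ZG$. So $T_e(h)<\min T_e+\frac12$ for every $e$. Rounding $h$ to the nearest even integers therefore gives some $h^O$. This rounding minimizes every $T_e$ and keeps equal coordinates equal, so $G(h^O)\le G(h)$. Together with (5), this proves both assertions. □

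**Lemma 7.** *Problem* $\mathsf{ORI}$ *reduces to* $\mathsf{HIC}^{(p)}$ *for the leaves of a tree of depth two with polynomially bounded positive integer edge lengths.*

*Proof.* Put $\varepsilon=\kappa/(4Z\nu^2)$, and let the integer $H$ be a sufficiently large polynomial in $m$. Choose integers $r_0$, $r_e$ and $W$ within distance 1 of, respectively,
$$\frac H2\big(1-(\kappa/Z)^{1/p}\big),\qquad\frac H2\big(1-(A_e/Z)^{1/p}\big),\qquad\frac{H^p}{Zp\Lambda^{p-1}} .$$
For large $H$ we have $0<r_e<r_0<H/2$. The root of the tree has the following children.

- For each edge $e$ there is a child at distance $r_0-r_e$. The objects $x$ of the triple of $e$ hang from it on edges of length $r_e+t_x$.
- One further child lies at distance $H-r_0-\Lambda-1$. For each $k=-\Lambda,\dots,\Lambda$, it carries $W$ anchors on edges of length $\Lambda+1+k$.

Let $u_0$ equal $2r_e$ within the triple of $e$ and $2r_0$ between triples. This is an ultrametric, and
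$$d(x,y)=H+t_x+k,\qquad d(y,y')\le4\Lambda+2,\qquad d(x,x')=u_0(x,x')+t_x+t_{x'} .$$
In particular, $H+t-d(x,x')=a_{xx'}^{1/p}H+O(\rho)$ for $|t|\le\rho$. So conditions (i) and (iii) of Lemma 2 hold for large $H$. Moreover,
$$\sum_{y\in Y}|H+t-d(x,y)|^p=\mathrm{const}+Wp\Lambda^{p-1}\varphi(t-t_x).$$
The last term differs from $H^pf_x(t)$ by at most $(3\rho)^{p+1}$, which gives (ii). By Lemmas 2 and 6, an optimal tree yields an optimal orientation. □

For fixed height we use chains of points along a planar drawing, a device familiar from unit disk graphs [6]. We need two published results.

- Exact cover by 3-sets is *NP*-complete even if the element–set incidence graph is planar and every element lies in two or three sets [9].
- A planar graph of maximum degree at most four can be drawn in polynomial time in a grid of polynomial size, with vertices at grid points and edges as internally disjoint grid paths [16].

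Draw the incidence graph in this way and magnify the drawing by the factor 20000. At a vertex representing a set, the three edges form a letter T. In suitably rotated local coordinates they leave the origin to the left, to the right and upwards. Cut them off at the *corners* $(-48,0)$, $(48,0)$ and $(0,90)$. These form a *triangle* with sides 96, 102 and 102.

Every magnified grid segment of the drawing now has even length at least 19820. Half of this length is a sum of terms 96 and 97, as is every integer above $96\cdot97$. So we can divide the segment into consecutive pairs of equal *steps* of length $\sigma\in\{96,97\}$.

Let $X$ be the set of all endpoints of steps. Give the middle point of each pair of steps the *price* $\pi=100-\sigma$, and give all other points the price $\pi=6$. Put $w(x,y)=106-\min(d(x,y),211)$. For $S\subseteq X$, let $w(S)$ and $\pi(S)$ be the sums over the pairs and over the points of $S$. The next lemma plays the role of Lemma 8 of [13].

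**Lemma 8.** *Every partition $P$ of $X$ satisfies $\sum_{S\in P}w(S)\le\pi(X)$. Some partition attains equality if and only if an exact cover exists.*

*Proof.* Call two points *neighbours* if they form a step or a side of a triangle. Neighbours have $w\le10$, and each point has at most three neighbours. All other pairs are at distance at least $96\sqrt2>135$, so they have $w<-29$.

We claim that $w(S)\le\pi(S)$ for nonempty $S$, with equality exactly for steps and triangles. First let $S$ consist of mutual neighbours. A step has $w=106-\sigma=\pi$, and a triangle has $w=10+4+4=18=\pi$. Singletons and single sides of triangles have $w<\pi$. Next let some $x\in S$ have a non-neighbour in $S$. Then
$$w(S)-w(S\setminus\{x\})<30-29<\pi(x),$$
and induction gives $w(S)<\pi(S)$. This proves the claim.

Equality in the lemma therefore means that $X$ is partitioned into steps and triangles. Each edge of the incidence graph has become a path with an even number of steps, leading from a corner to an element. The steps chosen on this path must cover all its interior points, so they cover exactly one of its ends. They cover the element precisely when the triangle at the other end is chosen. Hence the chosen triangles form an exact cover. Conversely, every exact cover gives such a partition. □

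**Lemma 9.** *Problems* $\mathsf{HIC}_3$ *and* $\mathsf{HIC}_{\le3}$ *are strongly NP-hard in the plane.*

*Proof.* Take two integer points at distance 211 from each other and at distance at least 212 from $X$. Within distance $1/8$ of each, place $M$ distinct rational points. Call these two groups $Y_1$ and $Y_2$, and let $\Omega=X\cup Y_1\cup Y_2$. Let $\Delta$ be a polynomially bounded integer upper bound on the diameter, and choose $M=20|X|\Delta$.

Call a tree *standard* if its positive levels are 1 and 211 and if $Y_1$ and $Y_2$ are classes at level 1. On each pair in $Y_1\cup Y_2$, a standard tree uses the positive integer nearest to the distance. On all other pairs together its error is at most $3M|X|\Delta$.

A tree lacking one of the levels 1 and 211 loses at least $\frac12$ on each of at least $\binom M2$ pairs in $Y_1\cup Y_2$. Since $\frac12\binom M2>3M|X|\Delta$, every optimal tree has exactly these two positive levels.

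Among trees with these levels, standard trees have the least possible error on every pair not contained in $X$. They can also induce any partition of $X$ at level 1. Giving a pair of $X$ the value 1 instead of 211 reduces its error by $2w$. An optimal tree thus induces a partition of $X$ maximizing $\sum_Sw(S)$, and Lemma 8 decides the exact cover problem. □

The last lemma is a planar version of Lemma 1 of [13].

**Lemma 10.** *For instances in the plane with $n\ge q$, problem* $\mathsf{HIC}_q$ *reduces to* $\mathsf{HIC}_{q+1}$*, and* $\mathsf{HIC}_{\le q}$ *reduces to* $\mathsf{HIC}_{\le q+1}$*. The numbers grow only polynomially.*

*Proof.* Let the integer $\Delta$ bound the diameter, and put $B=n^2(\Delta+q)$. Add a point $\omega$ at horizontal distance $4B$ from one of the old points.

Take a tree on the old points with levels $0,1,\dots,q-1$, and attach $\omega$ at level $4B$. This shows that both the old and the new optimum are at most $B$. In an optimal new tree, therefore,
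$$u(\omega,x)\ge3B-\Delta>B+\Delta\ge u(x,x')$$
for all old points $x,x'$. So the top level serves only to attach $\omega$.

The rest of the tree is feasible for the old instance. It is also optimal: an optimal old tree has all levels at most $B+\Delta$ and could be substituted for it. □

*Proof of Theorem 1.* Part (a) follows from Lemmas 1 and 5. Part (b) follows from Lemma 9 and $q-3$ applications of Lemma 10. Part (c) follows from Lemmas 1 and 7. □

## III. Best Approximation of a Robinson Matrix by a Hierarchical Tree

We now prove Theorem 2. Dynamic programming over intervals is the classical way to optimize under a prescribed order [12]. The point is to show that restricting the clusters to intervals loses nothing. For one partition of a unit interval graph this is the result of Mannaa [15]. The following lemma allows arbitrary weights and any number of nested partitions.

**Lemma 11.** *Let $w_1,\dots,w_m$ be real weights on the pairs of $\Omega=\{1,\dots,n\}$ such that $w_s(j,k)\ge w_s(i,l)$ whenever $i\le j<k\le l$. Consider chains of partitions $Q_1,\dots,Q_m$ in which each refines, or equals, the next. The sum*
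$$U=\sum_{s=1}^m\ \sum_{\{x,y\}\text{ in a class of }Q_s}w_s(x,y)$$
*is maximized by a chain all of whose classes are intervals.*

*Proof.* Subtract $\eta|x-y|$ from each weight, with $\eta>0$ so small that every new maximizer is also an old one. The assumed inequalities become strict for $(j,k)\ne(i,l)$. We write $w_s(S,S')$ for the total weight between disjoint sets.

Take a maximizing chain. Let $Q_0$ be the partition into singletons, and let $Q_{m+1}=\{\Omega\}$. Suppose some class is not an interval. Choose the least $j$ for which some class $A$ of $Q_j$ is not an interval of the class of $Q_{j+1}$ containing it. Then another class $B$ of $Q_j$, inside the same class of $Q_{j+1}$, has a point between two points of $A$. By the minimality of $j$, all lower classes inside $A$ are intervals of $A$, and likewise for $B$.

Divide the ordered set $A\cup B$ into maximal blocks $\beta_1,\dots,\beta_k$ that lie alternately in $A$ and in $B$. Here $k\ge3$. For $x\in A\cup B$, let $R(x)$ be the sum of $w_s(x,y)$ over all $s\le j$ and all $y$ in later blocks that share the $Q_s$-class of $x$. Define $L(x)$ in the same way with earlier blocks. Let $r_i$ and $\ell_i$ be the averages of $R$ and $L$ over $\beta_i$.

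To *detach* $\beta_i$ means to split it off from the rest of its classes in $Q_1,\dots,Q_j$. This gives a chain and changes $U$ by $-|\beta_i|(\ell_i+r_i)$. The first two blocks have no earlier class-mates, and the last two have no later ones. So optimality gives
$$\ell_1=\ell_2=r_{k-1}=r_k=0,\qquad r_1\ge0,\qquad\ell_k\ge0. \tag{6}$$

We claim that
$$\ell_i+r_i>r_{i-1}+\ell_{i+1}\qquad(1<i<k). \tag{7}$$
Summing (7) over $i$ gives $\ell_2+r_{k-1}>r_1+\ell_k$, contrary to (6). It therefore remains to prove (7).

By symmetry, assume $\beta_i\subseteq B$. Let $\sigma\le j$ be the first index at which the last point of $\beta_{i-1}$ and the first point of $\beta_{i+1}$ share a class. For $\sigma\le s\le j$ call this class $C_s$, and let $C_s^-$ and $C_s^+$ be its parts to the left and to the right of $\beta_i$. In $Q_1,\dots,Q_j$, no other class inside $A$ has points on both sides of $\beta_i$.

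Put $\gamma_s=w_s(C_s^-,C_s^+)$. For any $t\in[\sigma,j]$, splitting $C_s$ into $C_s^-$ and $C_s^+$ for all $\sigma\le s\le t$ gives a chain. Optimality yields $\sum_{s=\sigma}^t\gamma_s\ge0$. By summation by parts,
$$\sum_{s=\sigma}^t\gamma_s/z_s\ge0$$
for every positive nondecreasing sequence $(z_s)$.

For distinct $x,x'\in\beta_i$, the hypothesis on the weights gives
$$w_s(x,C_s^+)\ge\frac{\gamma_s}{|C_s^-|},\qquad w_s(x,C_s^-)\ge\frac{\gamma_s}{|C_s^+|},\qquad w_s(x,x')\ge\frac{\gamma_s}{|C_s^-||C_s^+|}.$$
The denominators are nondecreasing in $s$. Hence

(∗) each of the three left-hand sides has a nonnegative sum over $s=\sigma,\dots,t$, for every $t\le j$.

Let $a\in\beta_{i-1}$, and let $t$ be the first index with $a\in C_t$. For $x\in\beta_i$, (∗) and the strict inequalities between the weights give
$$\sum_{s=\sigma}^jw_s(x,C_s^+)\ \ge\ \sum_{s=t}^jw_s(x,C_s^+)\ >\ \sum_{s=t}^jw_s(a,C_s^+)=R(a).$$
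Averaging over $a$ shows that the first sum exceeds $r_{i-1}$. Symmetrically, $\sum_{s=\sigma}^jw_s(x,C_s^-)>\ell_{i+1}$.

Now detach $\beta_i$ and add it to $C_s$ for all $\sigma\le s\le j$. The result is a chain, because $A$ and $B$ lie in one class of $Q_{j+1}$. A pair inside $\beta_i$ becomes newly joined on an initial segment of the indices $\sigma,\dots,j$, so by (∗) its contribution does not decrease. The total change in $U$ thus exceeds
$$|\beta_i|\,(r_{i-1}+\ell_{i+1}-\ell_i-r_i).$$
The change cannot be positive, and (7) follows. □

*Proof of Theorem 2.* Let $\lambda_1<\dots<\lambda_M$ be the number 1 together with all positive numbers among the $\lfloor d(x,y)\rfloor$ and $\lceil d(x,y)\rceil$. Then $M=O(n^2)$. (For real levels, use the off-diagonal entries of $D$ instead.)

These levels suffice. Given a tree, first project its positive levels onto $[\lambda_1,\lambda_M]$, which does not increase the error. Choose one number $\theta$ uniformly from $(0,1)$. Round each level in $[\lambda_s,\lambda_{s+1}]$ up if it exceeds $\lambda_s+\theta(\lambda_{s+1}-\lambda_s)$, and down otherwise. The rounding is monotone, so it produces a tree of no greater height. It preserves the expected error, since $|d(x,y)-l|$ is affine in $l$ on the admissible levels in $[\lambda_s,\lambda_{s+1}]$.

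We next decompose the error level by level, as in [1, 11]. A tree using these levels corresponds to the chain $Q_1,\dots,Q_{M-1}$ in which $Q_s$ joins the pairs with $u\le\lambda_s$. Put
$$w_s(x,y)=|d(x,y)-\lambda_{s+1}|-|d(x,y)-\lambda_s| .$$
Then $F_1(u)=\mathrm{const}-U$. Each $w_s$ is a nonincreasing function of $d(x,y)$, so Lemma 11 applies. Hence some optimal tree has only intervals as classes.

Let $\Phi(i,j,s)$ be the least error of such a tree on $\{i,\dots,j\}$ with positive levels among $\lambda_1,\dots,\lambda_s$. Then $\Phi(i,i,s)=0$. For $i<j$ we have $\Phi(i,j,0)=\infty$ and
$$\Phi(i,j,s)=\min\Big\{\Phi(i,j,s-1),\ \min_{i\le k<j}\Big[\Phi(i,k,s)+\Phi(k+1,j,s)+\sum_{i\le x\le k<y\le j}|d(x,y)-\lambda_s|\Big]\Big\}.$$
With two-dimensional prefix sums, $\Phi(1,n,M)$ and an optimal tree are found in $O(n^3M)=O(n^5)$ operations.

For $\mathsf{HIC}_{\le q}$, apply the same argument and recursion to each set of at most $q-1$ of the numbers $\lambda_s$. For fixed $q$ there are polynomially many such sets. □

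## References

1. Ailon, N., Charikar, M.: Fitting Tree Metrics: Hierarchical Clustering and Phylogeny. SIAM J. Comput. **40**, 1275–1291 (2011)
2. An, H.-C., Kao, M.-J., Lee, C., Lee, M.-T.: Handling LP-Rounding for Hierarchical Clustering and Fitting Distances by Ultrametrics. In: Proc. FOCS 2025. arXiv:2504.06700
3. Cao, N., Cohen-Addad, V., Lee, E., Li, S., Newman, A., Vogl, L.: Understanding the Cluster LP for Correlation Clustering. In: Proc. STOC 2024. arXiv:2404.17509
4. Cardinal, J., Fiorini, S., Joret, G.: Minimum Entropy Orientations. Oper. Res. Lett. **36**, 680–683 (2008)
5. Charikar, M., Guruswami, V., Wirth, A.: Clustering with Qualitative Information. J. Comput. Syst. Sci. **71**, 360–383 (2005)
6. Clark, B.N., Colbourn, C.J., Johnson, D.S.: Unit Disk Graphs. Discrete Math. **86**, 165–177 (1990)
7. Cohen-Addad, V., Das, D., Kipouridis, E., Parotsidis, N., Thorup, M.: Fitting Distances by Tree Metrics Minimizing the Total Error within a Constant Factor. In: Proc. FOCS 2021. arXiv:2110.02807
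8. Day, W.H.E.: Computational Complexity of Inferring Phylogenies from Dissimilarity Matrices. Bull. Math. Biol. **49**, 461–467 (1987)
9. Dyer, M.E., Frieze, A.M.: Planar 3DM is NP-Complete. J. Algorithms **7**, 174–184 (1986)
10. Farach, M., Kannan, S., Warnow, T.: A Robust Model for Finding Optimal Evolutionary Trees. Algorithmica **13**, 155–179 (1995)
11. Harb, B., Kannan, S., McGregor, A.: Approximating the Best-Fit Tree under $L_p$ Norms. In: Proc. APPROX-RANDOM 2005, pp. 123–133
12. Hubert, L., Arabie, P., Meulman, J.: Combinatorial Data Analysis: Optimization by Dynamic Programming. Philadelphia: SIAM 2001
13. Křivánek, M., Morávek, J.: NP-Hard Problems in Hierarchical-Tree Clustering. Acta Inf. **23**, 311–323 (1986)
14. Lafond, M., López Sánchez, A., Luo, W.: Cluster Editing on Cographs and Related Classes. In: Proc. STACS 2025, LIPIcs **327**, Article 64
15. Mannaa, B.: Cluster Editing Problem for Points on the Real Line: A Polynomial Time Algorithm. Inf. Process. Lett. **110**, 961–965 (2010)
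16. Tamassia, R., Tollis, I.G.: Planar Grid Embedding in Linear Time. IEEE Trans. Circuits Syst. **36**, 1230–1234 (1989)
17. Yannakakis, M.: Edge-Deletion Problems. SIAM J. Comput. **10**, 297–309 (1981)
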